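\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\vt}{\vartheta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}

\title{Does the error of SLOPE concentrate at the optimal rate\\ beyond Gaussian designs?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For i.i.d.\ Gaussian designs, Wang, Weng and Maleki showed that the root mean square error of SLOPE is within $t$ of its state evolution prediction outside an event of probability $C\exp(-cpt^4/\log p)$. They conjectured that the correct power is $t^2$, and asked about more general designs. We prove the bound $C\exp(-cpt^2)$ for right-rotationally invariant designs whose spectrum has bounded mean and is not concentrated near one point. We also prove a matching lower bound. The result allows tied signals and unbounded operator norm, and it covers all Lipschitz functions of the debiased estimator. It follows from a master theorem for arbitrary convex penalties, which we prove by a Kac--Rice argument. Finally, we compute the low noise sensitivity of SLOPE for a general spectrum, and find that LASSO remains the best SLOPE estimator for signals without ties.

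\medskip\noindent\emph{Keywords:} concentration inequality, Kac--Rice formula, noise sensitivity, rotationally invariant design, SLOPE, state evolution.
\end{abstract}

\section{Introduction}

Consider the regression model $y=Ax+z$, with design $A\in\R^{n\times p}$, unknown signal $x\in\R^p$, and independent noise variables $z_i$ of variance $\sigma_z^2$. For weights $\lambda_1\ge\dots\ge\lambda_p\ge0$, not all zero, and a tuning parameter $\gamma>0$, the SLOPE estimator is
\begin{equation}\label{eq:slope}
\hat x\in\argmin_{v\in\R^p}\ \tfrac12|y-Av|^2+\gamma\|v\|_\lambda,
\qquad \|v\|_\lambda=\sum_{i=1}^p\lambda_i|v|_{(i)},
\end{equation}
where $|v|_{(1)}\ge\dots\ge|v|_{(p)}$ are the ordered absolute values of the coordinates.

Wang, Weng and Maleki \cite[Theorem 1]{WWM} studied \eqref{eq:slope} when $A$ has i.i.d.\ $\mathcal N(0,1/n)$ entries and $n\asymp p$. For fixed $\sigma_z,\gamma>0$ and small $t$, their theorem gives, in three scenarios,
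\begin{equation}\label{eq:old}
\Pp\big(\,\big|p^{-1/2}|\hat x-x|-\alpha^*\big|>t\big)\le C\exp(-cpt^4/\log p),
\end{equation}
where $\alpha^*$ is computed from two state evolution equations. This locates the error to within $(\log p/p)^{1/4}$. They conjectured that $t^4$ can be replaced by $t^2$, and listed the removal of the i.i.d.\ Gaussian assumption as an open problem.

We address the two questions together, for designs of the form $A=BO$ with $O$ Haar distributed. The state evolution then depends on the whole spectrum of $A^\top A$. Our contributions are as follows.
\begin{enumerate}
\item We prove the bound $C\exp(-cpt^2)$ for these designs (Theorem \ref{thm:main}) and show that the exponent is optimal (Proposition \ref{prop:lower}). The conjecture of \cite{WWM} is the Marchenko--Pastur case (Corollary \ref{cor:gauss}).
\item We prove the same inequality for any closed convex penalty whose state evolution has a nondegenerate solution (Theorem \ref{thm:master}). The penalty need not be separable, symmetric, smooth or strongly convex.
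\item We determine the phase transition and the low noise sensitivity of optimally tuned SLOPE for a general spectrum (Theorem \ref{thm:noise}).
\end{enumerate}

\paragraph{\emph{Related Works.}}
For Gaussian designs, the limiting risk of LASSO was found in \cite{BM} and that of SLOPE in \cite{HL,BKRS}. Finite-sample results appear in \cite{MM,Cel,CMW,WWM}. They use the convex Gaussian min-max theorem, which controls optimal values, and they lose a square root in passing from values to minimizers.

For rotationally invariant designs, the state evolution comes from the replica method \cite{VKC} and from vector approximate message passing (VAMP) \cite{RSF}. The closest rigorous results on convex estimators are those of Gerbelot, Abbara and Krzakala \cite{GAK}, Li and Sur \cite{LS}, and Tan, Yang and Rush \cite{TYR}. They are limit theorems without a rate, for separable penalties and compactly supported limiting spectra. The debiased estimator below is that of \cite{LS}, with a deterministic adjustment. For VAMP itself, non-separable denoisers are treated in \cite{FPRSS}, finite-sample bounds on the iterates in \cite{CR}, and fixed points of non-convex problems in \cite{LAP}. Thrampoulidis and Hassibi \cite{TH} found the low noise sensitivity of the constrained LASSO when the design has orthonormal rows.

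Our proof uses the Kac--Rice method \cite{AW}, which Asgari, Montanari and Saeed \cite{AMS} applied to empirical risk minimization with Gaussian data. The determinant estimate in Lemma \ref{lem:det} is a conditional variant of the finite free convolution formula \cite{MSS}, and plays a role similar to that of the kinematic formula in \cite{ALMT}. Solving state evolution equations through a convex program in a Hilbert space is a device used in \cite{CMW,BK}.

\paragraph{\emph{Notations.}}
We write $|\cdot|$ for the Euclidean or Frobenius norm, and $h$ always denotes an $\mathcal N(0,I_p)$ vector. For random vectors in $\R^p$, put $\ip{Z}{Z'}=p^{-1}\E Z^\top Z'$, $\|Z\|^2=\ip ZZ$ and $Z^\perp=Z-\ip Zh h$. The density of $\sigma h$ is $\phi_\sigma$. We set $\prox_f(r)=\argmin_w\{\frac12|r-w|^2+f(w)\}$ and $\eta(r;s)=\prox_{s\|\cdot\|_\lambda}(r)$. The positive constants $c,C$ may change from line to line.

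Section \ref{sec:main} states the results, Section \ref{sec:disc} describes their limits, and Section \ref{sec:proof} contains the proofs.

\section{Main Results}\label{sec:main}

Fix $\kappa\in(0,1)$. We exclude the trivial case where $x=0$ and $\sigma_z=0$.

\begin{assumption}[Rotationally invariant design]\label{a:design}
$A=BO$, where $B\in\R^{n\times p}$ is deterministic and $O$ is Haar distributed on the orthogonal group. The empirical law $\mu$ of the eigenvalues $d_1,\dots,d_p$ of $B^\top B$ has mean at most $1/\kappa$. For some $s_0\ge0$, both $[0,s_0]$ and $[s_0+\kappa,\infty)$ have $\mu$-mass at least $\kappa$.
\end{assumption}

\begin{assumption}[Noise]\label{a:noise}
The $z_i$ are i.i.d., centered and independent of $A$, with variance $\sigma_z^2$ and sub-Gaussian norm at most $\sigma_z/\kappa$. Either $\sigma_z\ge\kappa\gamma$, or $\mu$ gives mass at least $\kappa$ to each of three $\kappa$-separated subintervals of $[\kappa,1/\kappa]$.
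\end{assumption}

\begin{assumption}[Weights]\label{a:weights}
$\lambda_1\le1$ and $|\lambda|^2\ge\kappa p$.
\end{assumption}

\begin{assumption}[Scale of the tuning]\label{a:scale}
At least one of the following holds.
\begin{enumerate}
\item[(a)] $\sigma_z+|x|/\sqrt p\le\gamma/\kappa$ and $\sigma_z+\|x\|_1/p\ge\kappa\gamma$.
\item[(b)] The prediction $\alpha^*$ defined below satisfies $\kappa\gamma\le\sigma_z+\alpha^*\le\gamma/\kappa$, and $\sum_{i>k}\lambda_i\ge\kappa p$ for $k=\#\{i:|x_i|>\gamma/\kappa\}$.
\end{enumerate}
\end{assumption}

Assumption \ref{a:design} allows zero eigenvalues, atoms and large outliers. It includes designs with orthonormal rows when $\kappa\le n/p\le1-\kappa$. A random $B$ independent of $(O,z)$ is handled by conditioning. Right-rotational invariance holds, for example, for Gaussian designs with dependent rows and i.i.d.\ columns, for products of Gaussian matrices, and for independent spherical multivariate $t$ rows. Assumption \ref{a:scale}(a) is the usual setting of bounded signal-to-noise ratio. Part (b) admits signals much larger than the noise and the tuning.

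\subsection{An optimal concentration inequality for SLOPE}

For $\nu>0$, let $m_k=m_k(\nu)=\int(1+\nu s)^{-k}d\mu(s)$, and define the following functions of $\nu$:
\begin{equation}\label{eq:spec}
\theta=1-m_1,\qquad \tau=\frac{\nu m_1}{\theta},\qquad
a=\frac{\nu m_1^2(m_1-m_2)}{m_2\theta^2},\qquad b=\frac{m_2-m_1^2}{m_2\theta^2}.
\end{equation}
The state evolution equations for $(\sigma,\nu)\in(0,\infty)^2$ are
\begin{align}
\sigma^2&=a(\nu)\sigma_z^2+b(\nu)\alpha^2,\qquad\text{where }\ \alpha^2=\tfrac1p\E\big|\eta(x+\sigma h;\gamma\tau(\nu))-x\big|^2,\label{eq:se1}\\
\theta(\nu)&=\tfrac1{\sigma p}\E\,h^\top\eta(x+\sigma h;\gamma\tau(\nu)).\label{eq:se2}
\end{align}
Values at a solution carry a star. The debiased estimator is $\hat x^{\rm d}=\hat x+\tau^*A^\top(y-A\hat x)$.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{a:design}--\ref{a:scale}, equations \eqref{eq:se1}--\eqref{eq:se2} have a unique solution. There are $c,C>0$, depending only on $\kappa$, such that $c\gamma\le\alpha^*\le C\gamma$ and the following holds. For every $0\le t\le\alpha^*$ and every $1$-Lipschitz $\varphi:\R^p\to\R$, with probability at least
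\[
1-C\exp\big(-cpt^2/(\alpha^*)^2\big),
\]
the minimizer in \eqref{eq:slope} is unique and
\begin{equation}\label{eq:main}
\Big|\frac{|\hat x-x|}{\sqrt p}-\alpha^*\Big|\le t,
\qquad
\big|\varphi(\hat x^{\rm d})-\E\varphi(x+\sigma^*h)\big|\le t\sqrt p .
\end{equation}
\end{theorem}

The proof is in Section \ref{sec:pmain}. Since $\hat x=\eta(\hat x^{\rm d};\gamma\tau^*)$, the second bound also covers Lipschitz functions of $\hat x$.

For Gaussian designs with $\delta=n/p$, the equations of \cite{WWM} in the unknowns $\sigma,\chi>0$ are
\begin{equation}\label{eq:gse}
\sigma^2=\sigma_z^2+\frac{\alpha^2}{\delta},\qquad
\gamma=\sigma\chi\Big(1-\frac{\E\,h^\top\eta(x+\sigma h;\sigma\chi)}{\delta\sigma p}\Big),
\end{equation}
with $\alpha^2=p^{-1}\E|\eta(x+\sigma h;\sigma\chi)-x|^2$.

\begin{corollary}\label{cor:gauss}
Let $A$ have i.i.d.\ $\mathcal N(0,1/n)$ entries with $\kappa\le\delta\le1/\kappa$. Let $(\sigma^*,\chi^*)$ solve \eqref{eq:gse}, let $\alpha^*$ be the corresponding value of $\alpha$, and put $\tau^*=\sigma^*\chi^*/\gamma$. Suppose that the first sentence of Assumption \ref{a:noise} and Assumptions \ref{a:weights}--\ref{a:scale} hold. Then \eqref{eq:main} holds with the probability stated in Theorem \ref{thm:main}.
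\end{corollary}

The exponent cannot be improved for any of the spectra or weights considered.

\begin{proposition}\label{prop:lower}
Suppose that Assumptions \ref{a:design} and \ref{a:weights} hold, the noise is Gaussian, $\gamma=1$ and $|x|\le\sqrt p/\kappa$. There are $L,C$, depending only on $\kappa$, such that for every $t\in(0,1]$ there is $\sigma_z\in[1,L]$ for which the minimizer of least norm satisfies
\[
\Pp\big(\,\big|p^{-1/2}|\hat x-x|-\alpha^*\big|>t\big)\ge\tfrac14e^{-Cpt^2}.
\]
\end{proposition}

\begin{remark}
For fixed $\sigma_z,\gamma>0$, the assumptions of \cite{WWM} imply Assumption \ref{a:scale}(a). Corollary \ref{cor:gauss} thus replaces $t^4/\log p$ in \eqref{eq:old} by $t^2$, with no division into scenarios and no condition on ties.
\end{remark}

\begin{remark}
The constants in Corollary \ref{cor:gauss} are uniform in three limits.
\begin{enumerate}
\item[(1)] $\sigma_z\to0$ with $\gamma\asymp\sigma_z$ and $\alpha^*=O(\sigma_z)$, provided $\sum_{i>\|x\|_0}\lambda_i\ge\kappa p$. This is the regime above the phase transition.
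\item[(2)] $\sigma_z\to0$, including $\sigma_z=0$, with $\gamma\asymp\|x\|_1/p\asymp|x|/\sqrt p$. Here the bound of \cite{WWM} degenerates.
\item[(3)] $\sigma_z\to\infty$ with $\gamma\asymp\sigma_z$ and $|x|/\sqrt p$ bounded.
\end{enumerate}
\end{remark}

\subsection{Low noise sensitivity analysis for a general spectrum}

As in \cite{WWM}, we now fix $p,x,\lambda$ and study the optimally tuned prediction $e^*(\sigma_z)=\inf_{\gamma>0}(\alpha^*)^2$. It is well defined for all $\sigma_z>0$ by Lemma \ref{lem:exist}. Put
\[
M_\lambda=\inf_{\chi\ge0}\ \tfrac1p\E\operatorname{dist}^2\big(h,\chi\,\partial\|x\|_\lambda\big),\qquad \delta_0=\operatorname{rank}(A)/p .
\]

\begin{theorem}\label{thm:noise}
Suppose that $x\ne0$ and that $\mu$ is not a point mass. If $\delta_0<M_\lambda$, then $\liminf_{\sigma_z\to0}e^*(\sigma_z)>0$. If $\delta_0>M_\lambda$, then
\[
\lim_{\sigma_z\to0}\frac{e^*(\sigma_z)}{\sigma_z^2}=(1-M_\lambda)\nu_\lambda,
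\qquad\text{where $\nu_\lambda$ solves }\ \theta(\nu_\lambda)=M_\lambda .
\]
\end{theorem}

\begin{remark}
The limit equals $\nu_\lambda m_1(\nu_\lambda)$, so it increases with $M_\lambda$. When the nonzero $|x_i|$ are distinct, $M_\lambda$ is the quantity of \cite{WWM}, and Proposition 1 there shows that constant weights minimize it. Hence LASSO is the best SLOPE estimator at low noise for all these spectra. The Marchenko--Pastur law gives the value $\delta M_\lambda/(\delta-M_\lambda)$ of \cite{WWM}. Orthonormal rows give $M_\lambda(1-M_\lambda)/(\delta-M_\lambda)$, as for the constrained estimator of \cite{TH}.
\end{remark}

\section{Discussions}\label{sec:disc}

The error of SLOPE follows its state evolution at the rate $p^{-1/2}$ for a large class of spectra. Three limitations remain.
\begin{enumerate}
\item[(1)] The proof uses exact rotational invariance, so i.i.d.\ non-Gaussian entries are not covered. Designs $BO\Sigma^{1/2}$ with $\Sigma$ invertible do fall under Theorem \ref{thm:master}, by absorbing $\Sigma$ into the penalty. We have not verified the nondegeneracy of their state evolution.
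\item[(2)] We do not track the dependence on $\kappa$. When $\gamma/(\sigma_z+\alpha^*)$ tends to $0$ or $\infty$ with $p$, our constants cannot be compared with the explicit ones in \cite{WWM}.
\item[(3)] Nearly flat spectra are excluded, and vanishing noise at a fixed tuning requires three spectral clusters.
\end{enumerate}

\section{Proof}\label{sec:proof}

Section \ref{sec:pmain} proves Theorem \ref{thm:main}, and Section \ref{sec:pother} proves the other results. Sections \ref{sec:basic} and \ref{sec:ref} collect facts about $\eta$ and standard tools.

After absorbing a fixed rotation into $O$, we may assume $B^\top B=D=\operatorname{diag}(d_i)$. Write $\xi=B^\top z$. Then $\xi_i=\sqrt{d_i}\,\zeta_i$, where the $\zeta_i$ with $d_i>0$ are the coordinates of $z$ along orthonormal vectors, and $\zeta_i=0$ otherwise. Put
\[
N=O^\top DO,\qquad Y(w)=O^\top\xi-Nw .
\]
For $F(w)=\gamma\|x+w\|_\lambda$, the error $\hat x-x$ minimizes
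\begin{equation}\label{eq:P}
F(w)+\tfrac12w^\top Nw-\xi^\top Ow .
\end{equation}
The minimizers are the $w$ with $Y(w)\in\partial F(w)$. For such $w$ we call $(w,Y(w))$ a \emph{solution}, and write $(\hat w,\hat u)$ when it is unique. Let $\Gamma(w,u)$ be $p^{-1}$ times the $2\times2$ Gram matrix of $(w,u)$. Let $\Omega\subset\R^{2p}$ be the open set of linearly independent pairs.

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pmain}

\subsubsection{Sketch of the proof}

We cover the possible values of $\Gamma(\hat w,\hat u)$ by balls of radius about $p^{-1/2}$. On each ball, the Kac--Rice method bounds the law of the solution by a constant times the law of a Gaussian denoising model. No power of $p$ is lost in this comparison. If the parameters of the ball violate the state evolution by $s$, the ball has probability at most $Ce^{-cps^2}$. A monotonicity argument shows that $s$ grows linearly with the distance from the fixed point, so the probabilities can be summed. This controls a neighborhood of the fixed point. To show that the solution lies in that neighborhood, we deform $F$ into a quadratic function and bound the expected speed of the solution along the deformation.

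\subsubsection{Stability of the state evolution}

Until the end of Section \ref{sec:master}, $F$ is any closed proper convex function, and $D,\zeta$ are deterministic. We assume the following condition for some $K\ge1$.

\medskip\noindent
\textbf{Condition (N).} We have $|\zeta|^2\le Kp$, and there are at least $p/K$ disjoint \emph{blocks} of indices. A block is either a pair $\{i,k\}$ with $d_i\in[1/K,K]$, $|\zeta_i|\ge1/K$ and $|d_i-d_k|\ge1/K$, or a triple whose eigenvalues lie in $[1/K,K]$ and are $1/K$-separated.
\medskip

Constants in these sections depend only on $K$. Let $\vt=(\nu,\sigma,\rho)$ range over $\Theta=[1/(2K),2K]^3$, and put $j_i=(1+\nu d_i)^{-1}$. By (N), the quantities $\theta,m_1,\tau$ and $m_2-m_1^2$ are of order one on $\Theta$. Their first two derivatives are bounded. From \eqref{eq:spec} and $\nu\theta'=m_1-m_2$,
\begin{equation}\label{eq:tau}
\theta=\frac{\nu}{\tau+\nu},\qquad \tau'=\frac{m_2-m_1^2}{\theta^2}\ge0 .
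\end{equation}
Each $\vt$ defines two Gaussian models:
\begin{align*}
W&=\prox_{\tau F}(\sigma h), & U&=(\sigma h-W)/\tau\in\partial F(W),\\
V&=(I+\nu D)^{-1}(\rho h+\nu\xi), & S&=(\rho h-V)/\nu=DV-\xi .
\end{align*}
Let $Q_\vt$ be the value of $\Gamma(w,u)$ when $r=w+\tau u$ and $\tilde r=w-\nu u$ are orthogonal with lengths $\sigma\sqrt p$ and $\rho\sqrt p$. Since $w=\theta r+m_1\tilde r$, its first diagonal entry is $\alpha_\vt^2=\theta^2\sigma^2+m_1^2\rho^2$. Define the residuals
\[
R_F=|\ip Wh-\theta\sigma|+\big|\|W\|^2-\alpha_\vt^2\big|,\qquad
R_D=\big|\|V\|^2-\alpha_\vt^2\big|,\qquad R=R_F+R_D .
\]
The identities $W+\tau U=\sigma h$, $V+\nu S=\rho h$ and $\ip Vh=m_1\rho$ give
\begin{equation}\label{eq:res}
|\E\Gamma(W,U)-Q_\vt|\asymp R_F,\qquad |\E\Gamma(V,-S)-Q_\vt|\asymp R_D .
\end{equation}

Fix $\vt^*\in[1/K,K]^3$ with $R(\vt^*)\le1$, and mark its quantities with a star. The map $r\mapsto(w,u)$ from $\R^p$ onto the graph of $\partial F$, determined by $w+\tau u=r$, is $C$-Lipschitz. It sends $\sigma^*h+(\tau-\tau^*)U^*$ to $(W^*,U^*)$. Therefore
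\begin{equation}\label{eq:lip}
\|W-W^*\|+\|U-U^*\|\le C|\vt-\vt^*| .
\end{equation}
In particular $\|W\|,\|U\|$ and $R$ are bounded on $\Theta$.

\begin{lemma}\label{lem:stab}
(i) For all $\vt\in\Theta$, we have $|\vt-\vt^*|\le C(R(\vt)+R(\vt^*))$.

(ii) There is $r_0=r_0(K)\in(0,1)$ such that every symmetric $Q$ with $|Q-Q^*|\le r_0$ equals $Q_\vt$ for some $\vt\in\Theta$.
\end{lemma}

\begin{proof}
(i) Let $\varepsilon=R(\vt)+R(\vt^*)$, and let $\Delta$ denote the value at $\vt$ minus the value at $\vt^*$. Set
$(w_1,u_1,w_2,u_2)=(\nu\sigma,\sigma,\tau\rho,\rho)/(\tau+\nu)$.
These numbers are of order one, so the definition of $R$ gives
\begin{align*}
(\ip Wh,\ip Uh,\|W^\perp\|,\|U^\perp\|)&=(w_1,u_1,w_2,u_2)+O(R),\\
(\ip Vh,\ip Sh,\|V^\perp\|,\|S^\perp\|)&=(w_2,u_2,w_1,u_1)+O(R).
\end{align*}
Since $W^\perp=-\tau U^\perp$, the Cauchy--Schwarz inequality for the two cross terms yields
$\ip{\Delta W^\perp}{\Delta U^\perp}\le-\Delta\|W^\perp\|\,\Delta\|U^\perp\|$. The same holds for $V,S$. Thus
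\begin{align*}
\ip{\Delta W}{\Delta U}&\le\Delta w_1\Delta u_1-\Delta w_2\Delta u_2+C\varepsilon(|\Delta\vt|+\varepsilon),\\
\ip{\Delta V}{\Delta S}&\le\Delta w_2\Delta u_2-\Delta w_1\Delta u_1+C\varepsilon(|\Delta\vt|+\varepsilon).
\end{align*}
The first left side is nonnegative because $\partial F$ is monotone. The second equals
\[
\frac1p\sum_id_i(j_ij_i^*)^2\Big[\big(\Delta\rho+d_i(\rho\nu^*-\rho^*\nu)\big)^2+\xi_i^2(\Delta\nu)^2\Big].
\]
Each block contributes at least $c((\Delta\nu)^2+(\Delta\rho)^2)$ to the sum. Adding the two inequalities gives
$(\Delta\nu)^2+(\Delta\rho)^2\le C\varepsilon(|\Delta\vt|+\varepsilon)$.

Next, $\theta^2\sigma^2=\|V\|^2-m_1^2\rho^2+O(R)$, and $\|V\|^2$ is a Lipschitz function of $(\nu,\rho)$. Hence $|\Delta\sigma|\le C(|\Delta\nu|+|\Delta\rho|+\varepsilon)$. We obtain $|\Delta\vt|^2\le C\varepsilon(|\Delta\vt|+\varepsilon)$, which proves (i).

(ii) Let $f(\nu,Q)=(1,\tau(\nu))\,Q\,(1,-\nu)^\top$. At $(\nu^*,Q^*)$ we have $f=0$ and, by \eqref{eq:tau},
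\[
\partial_\nu f=-\frac{\sigma^2+\tau'\rho^2}{\tau+\nu}\le-c .
\]
The second derivatives of $f$ are bounded. So for $Q$ near $Q^*$ there is a zero $\nu$ with $|\nu-\nu^*|\le C|Q-Q^*|$. Take $\sigma^2=(1,\tau)Q(1,\tau)^\top$ and $\rho^2=(1,-\nu)Q(1,-\nu)^\top$.
\end{proof}

\subsubsection{The Kac--Rice upper bound}

From here to the end of Section \ref{sec:master}, assume $p\ge p_0(K)$. Let $\mathcal G\subset\Theta$ be a grid of mesh $p^{-1/2}$. Put $\mathcal B_\vt=\{Q:|Q-Q_\vt|<C_1p^{-1/2}\}$. By Lemma \ref{lem:stab}(ii), we can choose $C_1$ so that the balls $\mathcal B_\vt$, $\vt\in\mathcal G$, cover $\{|Q-Q^*|\le r_0\}$. For $p_0$ large, each $\Gamma^{-1}(\mathcal B_\vt)$ has compact closure in $\Omega$.

Fix $\vt\in\Theta$ and write
\[
\mathcal D=\frac{\det(I+\nu D)}{(\tau+\nu)^p}.
\]
The next two lemmas estimate the density and the determinant in the Kac--Rice formula. The factor $\mathcal D$ cancels between them.

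\begin{lemma}\label{lem:dens}
There is a continuous function $q$ on $\Omega$ such that, for every $w\neq0$, the law of $Y(w)$ restricted to $\{u:(w,u)\in\Omega\}$ has density $q(w,\cdot)$. If $\Gamma(w,u)\in\mathcal B_\vt$, then
\[
q(w,u)\le C\mathcal D^{-1}e^{-cpR_D^2}\,\phi_\sigma(w+\tau u).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the density $g$ of $\Gamma(V,-S)$.} Put $\tilde r=\rho h$ and $\beta_i=\nu j_i\xi_i$. Then $V_i=j_i\tilde r_i+\beta_i$ and $|\beta|^2\le\nu|\zeta|^2\le Cp$. Up to a bounded linear map with bounded inverse, $\Gamma(V,-S)$ is the average of the independent vectors $T_i=(\tilde r_i^2,\tilde r_iV_i,V_i^2)$. Identify $\psi\in\R^3$ with the polynomial $\psi(s)=\psi_0+\psi_1s+\psi_2s^2$. Then
\[
\psi^\top T_i=\psi(j_i)\tilde r_i^2+\psi'(j_i)\beta_i\tilde r_i+\psi_2\beta_i^2 .
\]
For real $s_1,s_2$,
\[
\big|\E e^{\mathrm i(s_1h_1^2+s_2h_1)}\big|=(1+4s_1^2)^{-1/4}e^{-s_2^2/(2+8s_1^2)}\le(1+4s_1^2+2s_2^2)^{-1/4}.
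\]
On a block, $\sum_i\big(\psi(j_i)^2+\psi'(j_i)^2\beta_i^2\big)\ge c|\psi|^2$. This follows from Hermite interpolation for a pair and from Lagrange interpolation for a triple. So each block contributes a factor of at most $(1+c|\psi|^2)^{-1/4}$ to the modulus of the characteristic function.

Split the indices into two sets, each containing at least a third of the blocks. Let $Z_1,Z_2$ be the corresponding parts of $p^{-1}\sum_iT_i$. By Fourier inversion, each has a continuous density bounded by
\[
Cp^3\int_{\R^3}(1+c|\psi|^2)^{-cp}\,d\psi\le Cp^{3/2}.
\]
Bernstein's inequality gives $\Pp(|Z_l-\E Z_l|\ge s)\le Ce^{-cp\min(s,s^2)}$. If a point is at distance $s$ from $\E(Z_1+Z_2)$, then in the convolution integral one of the two arguments is at distance at least $s/2$ from its mean. The density of $Z_1+Z_2$ at that point is therefore at most $Cp^{3/2}e^{-cp\min(s,s^2)}$. With \eqref{eq:res}, we conclude that $g$ is continuous and
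\begin{equation}\label{eq:g}
g\le Cp^{3/2}e^{-cpR_D^2}\quad\text{on }\mathcal B_\vt .
\end{equation}

\emph{Step 2: a reference law.} Consider the Gaussian law on pairs with density
\[
(\tau+\nu)^p\phi_\sigma(w+\tau u)\phi_\rho(w-\nu u),
\]
and let $g_0$ be the density of $\Gamma$ under it. A bounded linear change of variables with bounded inverse sends $Q_\vt$ to $I_2$ and turns $g_0$ into the Wishart density proportional to $(\det Q)^{(p-3)/2}e^{-p\operatorname{tr}Q/2}$. On a ball of radius $Cp^{-1/2}$ about $I_2$, this density varies by a bounded factor, and the ball has probability at least $1/2$ for large $C$. Hence $g_0\ge cp^{3/2}$ on $\mathcal B_\vt$.

\emph{Step 3: identification of $q$.} Take $h$ independent of $O$. The pair $(O^\top V,-O^\top S)$ has a rotation invariant law, and such a law is determined by the law of its Gram matrix. So this pair has density $(g/g_0)\circ\Gamma$ with respect to the reference law.

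On the other hand, $-O^\top S=Y(O^\top V)$. Given $O$, the vector $O^\top V$ has density $\det(I+\nu D)\phi_\rho(w-\nu Y(w))$. Compute the expectation of $f(w,u)/\phi_\rho(w-\nu u)$ in both ways, for $f$ continuous with compact support in $\Omega$. This gives
\[
\int\E f(w,Y(w))\,dw=\iint fq\,du\,dw,\qquad
q(w,u):=\mathcal D^{-1}\phi_\sigma(w+\tau u)\frac{g}{g_0}(\Gamma(w,u)).
\]
Both integrands in $w$ are continuous, and $f$ may be multiplied by any continuous function of $w$. Hence $\E f(w,Y(w))=\int fq\,du$ for every $w$. Steps 1 and 2 give the bound on $q$.
\end{proof}

\begin{lemma}\label{lem:det}
Let $\tilde N$ be a random symmetric matrix with eigenvalues $d_1,\dots,d_p$. Suppose its law is invariant under conjugation by the orthogonal matrices that fix a given plane pointwise. Then for every deterministic symmetric $J$ with $0\preceq J\preceq I$,
\[
\E\det\big((I-J)/\tau+\tilde NJ\big)\le C\mathcal D .
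\]
\end{lemma}

\begin{proof}
Work in an eigenbasis of $J$. By multilinearity in the columns, the determinant is a convex combination, with deterministic weights, of the numbers $\tau^{k-p}\det\tilde N_{\mathcal I\mathcal I}$. Here $\mathcal I$ ranges over all index sets and $k=|\mathcal I|$. The minor $\det\tilde N_{\mathcal I\mathcal I}$ is a diagonal entry of $\wedge^k\tilde N$.

The operator $\E\wedge^k\tilde N$ is positive semidefinite, and its trace is the elementary symmetric polynomial $e_k(d)$. It commutes with the action of $O(p-2)$ on
\[
\wedge^k\R^p\cong\wedge^k\R^{p-2}\oplus\wedge^{k-1}\R^{p-2}\oplus\wedge^{k-1}\R^{p-2}\oplus\wedge^{k-2}\R^{p-2}.
\]
The nonzero summands are irreducible: sign changes separate their standard basis vectors, and permutations act transitively on those vectors up to sign. So the top eigenspace has dimension at least $n_k$, the smallest nonzero number among $\binom{p-2}{k},\binom{p-2}{k-1},\binom{p-2}{k-2}$. Therefore $\E\det\tilde N_{\mathcal I\mathcal I}\le e_k(d)/n_k$.

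It remains to show that $L_k:=\tau^{k-p}e_k(d)/\mathcal D$ is at most $Cn_k$. Put $s=k/p$, with the convention $0^0=1$. By \eqref{eq:tau}, $L_ks^k(1-s)^{p-k}$ is the coefficient of $v^k$ in
\[
\prod_i\Big(\frac{1-s}{1-\theta}\,j_i+\frac s\theta(1-j_i)\,v\Big).
\]
At $v=1$ the $i$th factor is $1+\epsilon_i$, where $\epsilon_i=(j_i-m_1)(\theta-s)/(\theta m_1)\in[-1,C]$. We have $\sum_i\epsilon_i=0$ and $\sum_i\epsilon_i^2\ge cp(s-\theta)^2$. Thus $\prod_i(1+\epsilon_i)\le e^{-cp(s-\theta)^2}$.

If the product vanishes, then $L_k=0$. Otherwise the coefficient equals the product times the probability $\pi_k$ that a sum of independent Bernoulli variables equals $k$. Stirling's formula gives $\binom pks^k(1-s)^{p-k}\ge cp^{-1/2}$, so
\[
L_k\le C\binom pk\sqrt p\,\pi_k\,e^{-cp(s-\theta)^2}.
\]
Suppose $|s-\theta|\le\frac12\min(\theta,1-\theta)$. Then $\binom pk\le Cn_k$. Also, each block supplies a Bernoulli parameter in $[c,1-c]$, so $\pi_k\le Cp^{-1/2}$ by Fourier inversion. For the other values of $k$, the exponential factor is at most $e^{-cp}$, and $\binom pk\le p^2n_k$. In both cases $L_k\le Cn_k$.
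\end{proof}

Call $F$ \emph{regular} if it is $C^2$ on $\R^p$ with Hessian between two positive multiples of $I$. The solution is then unique. With $H=\nabla^2F(w)$, set
\[
\Xi(w)=\|(I+H)(H+N)^{-1}(I+N)\|_\op,\qquad\hat\Xi=\Xi(\hat w).
\]
This quantity measures the sensitivity of the solution to changes in $F$. No constant below depends on the bounds on $H$.

\begin{lemma}\label{lem:kr}
Let $F$ be regular and let $E\subset\Gamma^{-1}(\mathcal B_\vt)$ be open. Then
\[
\E\big[(1+\hat\Xi/p)\,1_E(\hat w,\hat u)\big]\le Ce^{-cpR_D^2}\,\Pp\big((W,U)\in E\big).
\]
\end{lemma}

\begin{proof}
Put $w(r)=\prox_{\tau F}(r)$, $u(r)=(r-w(r))/\tau$ and
\begin{equation}\label{eq:X}
X(r)=u(r)-Y(w(r)).
\end{equation}
This is the gradient of \eqref{eq:P} at $w(r)$. So $X$ is a $C^1$ diffeomorphism of $\R^p$ that vanishes exactly at $\hat w+\tau\hat u$. Let $J=w'(r)=(I+\tau H)^{-1}$ and $T=(I+\tau N)^{-1}(I-\tau N)(2J-I)$. Then $\|T\|_\op<1$ and
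\begin{equation}\label{eq:jac}
X'(r)=(I-J)/\tau+NJ=(H+N)J=\frac{1}{2\tau}(I+\tau N)(I-T).
\end{equation}
Hence $2\tau(I-T)^{-1}=(I+\tau H)(H+N)^{-1}(I+\tau N)$, and
\begin{equation}\label{eq:xi}
\Xi\asymp\|(I-T)^{-1}\|_\op\ge1/2 .
\end{equation}

Let $\ell=1-1/p$. Since $T$ is a contraction,
\[
(I-\ell T)^\top(I-\ell T)\succeq\ell(I-T)^\top(I-T)+p^{-2}I .
\]
Take determinants, and keep the term $p^{-2}$ only for the smallest singular value of $I-T$. This yields
\[
\det(I-T)\,\|(I-T)^{-1}\|_\op\le2p\det(I-\ell T).
\]
Replacing $T$ by $\ell T$ in \eqref{eq:jac} amounts to replacing $J$ by $J_\ell=\ell J+(1-\ell)I/2$. Consequently
\begin{equation}\label{eq:adj}
(\Xi/p)\det X'(r)\le C\det\big((I-J_\ell)/\tau+NJ_\ell\big).
\end{equation}

For fixed $r$, the objects $w=w(r)$, $J$ and $J_\ell$ are deterministic. Replace $O$ by $OO'$, where $O'$ is independent and Haar distributed on the stabilizer of $w$. This preserves the law of $O$ and sends $(N,Y(w))$ to $(O'^\top NO',O'^\top Y(w))$. Given $O$ and $O'^\top Y(w)=u$, the matrix $O'$ is uniform on a coset of the stabilizer of $(w,u)$. So Lemma \ref{lem:det} applies to the law of $N$ given $Y(w)$, on the event $(w,Y(w))\in\Omega$. With \eqref{eq:adj}, on that event,
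\begin{equation}\label{eq:cond}
\E\big[(1+\Xi/p)\det X'(r)\,\big|\,Y(w)\big]\le C\mathcal D .
\end{equation}

Let $\mathcal S=\{r:(w(r),u(r))\in E\}$, which is open and bounded. Let $v_\epsilon$ be the volume of a ball of radius $\epsilon$ in $\R^p$. By a change of variables and continuity,
\[
(1+\hat\Xi/p)1_E(\hat w,\hat u)\le\liminf_{\epsilon\to0}\frac1{v_\epsilon}\int_{\mathcal S}\big(1+\Xi(w(r))/p\big)\det X'(r)\,1\{|X(r)|<\epsilon\}\,dr .
\]
By Fatou's lemma, \eqref{eq:cond} and the continuity of $q$, the expectation of the left side is at most $C\mathcal D\int_{\mathcal S}q(w(r),u(r))\,dr$. Lemma \ref{lem:dens} bounds this by $Ce^{-cpR_D^2}\int_{\mathcal S}\phi_\sigma(r)\,dr$, as claimed.
\end{proof}

\subsubsection{Concentration near the fixed point}

For a $1$-Lipschitz $\varphi:\R^{2p}\to\R$, write $\bar\varphi=\E\varphi(W^*,U^*)$ and
\[
E_t=\big\{|\Gamma-Q^*|<r_0,\quad |\Gamma-Q^*|+p^{-1/2}|\varphi-\bar\varphi|>t\big\}\subset\R^{2p}.
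\]

\begin{lemma}\label{lem:local}
There is $C_2$ such that, for regular $F$ and $C_2(R(\vt^*)+p^{-1/2})\le t\le1$,
\[
\E\big[(1+\hat\Xi/p)\,1_{E_t}(\hat w,\hat u)\big]\le Ce^{-cpt^2}.
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:kr} to $E_t\cap\Gamma^{-1}(\mathcal B_\vt)$ and sum over $\vt\in\mathcal G$. We choose first a small $c_1$ and then a large $C_2$.

Suppose $|\vt-\vt^*|>c_1t$. The norms $|W|,|U|,|W+U|$ are $C$-Lipschitz in $h$, with second moments at most $Cp$. Gaussian concentration and \eqref{eq:res} give $\Pp(\Gamma(W,U)\in\mathcal B_\vt)\le Ce^{-cpR_F^2}$. So the term indexed by $\vt$ is at most $Ce^{-cpR(\vt)^2}$. By Lemma \ref{lem:stab}(i), $R(\vt)\ge c|\vt-\vt^*|$. Since the grid has mesh $p^{-1/2}$, these terms sum to at most $Ce^{-cpt^2}$.

There are at most $C(t\sqrt p)^3$ other grid points. For each of them, $|Q-Q^*|\le t/2$ on $\mathcal B_\vt$, and $|\E\varphi(W,U)-\bar\varphi|\le t\sqrt p/4$ by \eqref{eq:lip}. The event in Lemma \ref{lem:kr} then forces $\varphi(W,U)$ to deviate from its mean by $t\sqrt p/4$. This has probability at most $2e^{-cpt^2}$. The number of terms is absorbed by decreasing $c$.
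\end{proof}

\subsubsection{A master theorem}\label{sec:master}

\begin{theorem}\label{thm:master}
Let $F$ be closed, proper and convex. Assume (N), and let $\vt^*\in[1/K,K]^3$. There are $C_0,C,c>0$, depending only on $K$, with the following property. For every $1$-Lipschitz $\varphi:\R^{2p}\to\R$ and every $t$ with $C_0R(\vt^*)\le t\le1$, with probability at least $1-Ce^{-cpt^2}$, the function \eqref{eq:P} has exactly one minimizer and
\[
|\varphi(\hat w,\hat u)-\E\varphi(W^*,U^*)|\le t\sqrt p .
\]
\end{theorem}

\begin{proof}
By enlarging $C$, we may assume $t\ge C_0p^{-1/2}$, and hence that $p$ is large. All parameters in this proof are taken at $\vt^*$, and $P=\prox_{\tau F}$.

\emph{Step 1: a deformation.} Suppose first that $F$ is regular. By Lemma \ref{lem:local}, it suffices to prove
\begin{equation}\label{eq:loc}
\Pp\big(|\Gamma(\hat w,\hat u)-Q^*|>r_0/2\big)\le Ce^{-cp}.
\end{equation}
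Choose a deterministic vector $e\perp\E W$ with $|e|=\sqrt p$. For $0\le\omega\le\pi/2$, put
\[
P_\omega(r)=\theta r+\cos\omega\,(P(r)-\theta r)+m_1\rho\sin\omega\;e .
\]
Its Jacobian is a convex combination of $P'$ and $\theta I$. So $P_\omega=\prox_{\tau F_\omega}$ for a regular $F_\omega$, with $F_0=F$ (see Section \ref{sec:ref}). The vector $Z=W-\theta\sigma h$ satisfies $\ip Zh=O(R)$, $\|Z\|^2=m_1^2\rho^2+O(R)$ and $\ip Ze=0$. Hence the residual of $F_\omega$ at $\vt^*$ is at most $CR(\vt^*)\le C/C_0$.

Let $(w_\omega,u_\omega)$ be the solution for $F_\omega$, and let $\hat\Xi_\omega$ be its sensitivity. Put $f(\omega)=|\Gamma(w_\omega,u_\omega)-Q^*|$. For $C_0$ large, Lemma \ref{lem:local} with the zero test function gives, for all $\omega$,
\begin{equation}\label{eq:shell}
\E\big[\hat\Xi_\omega\,1\{r_0/4<f(\omega)<r_0/2\}\big]\le Cpe^{-cp}.
\end{equation}

\emph{Step 2: the endpoint.} At $\omega=\pi/2$, every point of the graph of $\partial F_\omega$ satisfies $w-\nu u=\rho e$. Thus $(Ow_\omega,-Ou_\omega)$ equals $(V,S)$ with $h$ replaced by $Oe$. The vector $Oe$ has the law of $\sqrt p\,h/|h|$, and $V,S$ are $C$-Lipschitz in $h$. Gaussian concentration and \eqref{eq:res} give $\Pp(f(\pi/2)>r_0/4)\le Ce^{-cp}$.

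\emph{Step 3: the path rarely leaves the neighborhood.} By the implicit function theorem, $r_\omega=w_\omega+\tau u_\omega$ is $C^1$ in $\omega$. Differentiating the equation $X=0$ and using \eqref{eq:jac}, we get
\[
\dot r_\omega=2(I-T)^{-1}(I+\tau N)^{-1}(I-\tau N)\,(\partial_\omega P_\omega)(r_\omega).
\]
When $f(\omega)<r_0/2$, we have $|r_\omega|\le C\sqrt p$. Also $|P(0)|\le\sqrt p(\|W\|+\sigma)\le C\sqrt p$, so $|(\partial_\omega P_\omega)(r_\omega)|\le C\sqrt p$. By \eqref{eq:xi}, $|\dot w_\omega|+|\dot u_\omega|\le C\sqrt p\,\hat\Xi_\omega$. Hence $|f'(\omega)|\le C\hat\Xi_\omega$ whenever $r_0/4<f(\omega)<r_0/2$.

If $f(\pi/2)\le r_0/4$ and $f(0)>r_0/2$, it follows that
\[
\frac{r_0}4\le C\int_0^{\pi/2}\hat\Xi_\omega\,1\{r_0/4<f(\omega)<r_0/2\}\,d\omega .
\]
Markov's inequality, \eqref{eq:shell} and Step 2 now prove \eqref{eq:loc}.

\emph{Step 4: general $F$.} For a sequence $\iota\downarrow0$, put
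\[
P^\iota(r)=(1-2\iota)\E P(r+\iota h)+\iota r .
\]
This map is smooth, with symmetric Jacobian between $\iota I$ and $(1-\iota)I$. So it equals $\prox_{\tau F^\iota}$ for a regular $F^\iota$. As $\iota\to0$ with $p$ fixed, $\sup_r|P^\iota(r)-P(r)|/(1+|r|)\to0$. The residuals and the means of $\varphi$ therefore converge.

Apply the regular case with $t/2$, after enlarging $C_0$. For small $\iota$, with probability at least $1-Ce^{-cpt^2}$, the solution for $F^\iota$ lies in the compact set
\[
\mathcal C=\{|\Gamma-Q^*|\le r_0/2,\ |\varphi-\bar\varphi|\le t\sqrt p\}\subset\Omega .
\]
With at least the same probability, this happens for infinitely many $\iota$. Any limit point $(w,u)\in\mathcal C$ satisfies $w=P(w+\tau u)$ and $u=Y(w)$. It is thus a solution for $F$.

\emph{Step 5: uniqueness.} Let $E\supset\mathcal C$ be open with compact closure in $\Omega$. Define $X$ by \eqref{eq:X}, and $\mathcal S$ as in Lemma \ref{lem:kr}. Let $\mathcal V_\epsilon$ be the volume of $\{r\in\mathcal S:|X(r)|<\epsilon\}$. Since $q$ is locally bounded, $\E\mathcal V_\epsilon=O(\epsilon^p)$ as $\epsilon\to0$. By Fatou's lemma, $\liminf\epsilon^{1-p}\mathcal V_\epsilon=0$ almost surely.

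The solutions form a convex set. If it meets $\mathcal C$ and is not a single point, then $X$ vanishes on a segment in $\mathcal S$. As $X$ is Lipschitz, this forces $\liminf\epsilon^{1-p}\mathcal V_\epsilon>0$. So that event has probability zero.
\end{proof}

\subsubsection{Solution analysis for SLOPE}

We return to $F=\gamma\|x+\cdot\|_\lambda$. Suppose that $(\sigma,\nu)$ satisfies \eqref{eq:se2}. Since $U$ is bounded and $\theta<1$, we have $W\ne\theta\sigma h$. So there is a unique $\rho>0$ with $\alpha^2=\theta^2\sigma^2+m_1^2\rho^2$, that is, with $R_F=0$. Substitution shows that \eqref{eq:se1} is equivalent to
\begin{equation}\label{eq:se3}
\alpha^2=m_2\rho^2+\nu(m_1-m_2)\sigma_z^2 .
\end{equation}
The right side is $\|V\|^2$ for the choice $\xi_i=\sigma_z\sqrt{d_i}$. With this choice, the solutions of the state evolution are exactly the zeros of $R$.

\begin{lemma}\label{lem:exist}
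If $\mu$ is not a point mass and $(x,\sigma_z)\ne(0,0)$, then \eqref{eq:se1}--\eqref{eq:se2} have a solution. It is unique if $\sigma_z>0$ or if there are three distinct positive $d_i$.
\end{lemma}

\begin{proof}
Take $\xi_i=\sigma_z\sqrt{d_i}$. Uniqueness follows from Lemma \ref{lem:stab}(i), with $K$ so large that (N) holds and both solutions lie in $[1/K,K]^3$.

For existence, let $W,V$ range over square integrable functions of $h$. We minimize
\[
\tfrac1p\E\big[F(W)+\tfrac12V^\top DV-\xi^\top V\big]
\quad\text{subject to}\quad\|W^\perp\|\le\ip Vh,\quad\|V^\perp\|\le\ip Wh .
\]
On a sublevel set, $\E\|W\|_1$ and $\|D^{1/2}V\|$ are bounded. Suppose that a feasible sequence in it were unbounded, and normalize it to have norm one. Then $W\to0$ in $L^1$, hence weakly in $L^2$. We obtain in turn $\ip Wh\to0$, $\|V^\perp\|\to0$, $\ip Vh\to0$ (because $D\ne0$), and $\|W^\perp\|\to0$. This is a contradiction, so a minimizer exists by weak compactness.

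The constraint set is a product of two self-dual Lorentz cones. At the minimizer, some subgradient $(U,S)$, with $U\in\partial F(W)$ and $S=DV-\xi$, lies in this set and is orthogonal to $(W,V)$. Put
\[
w_1=\ip Wh,\quad u_1=\ip Uh,\quad w_2=\ip Vh,\quad u_2=\ip Sh .
\]
These numbers are nonnegative, and $\|U^\perp\|\le u_2$, $\|S^\perp\|\le u_1$. Orthogonality gives $\ip{W^\perp}{U^\perp}=-w_2u_2$ and $\ip{V^\perp}{S^\perp}=-w_1u_1$. Hence
\[
u_2W^\perp+w_2U^\perp=0,\qquad u_1V^\perp+w_1S^\perp=0 .
\]
We show that the four numbers are positive.

If $u_2=0$, then $U=u_1h$. As $U$ is bounded, $u_1=0$ and $U=S=0$. Then $W=-x$, $w_1=0$, $V=w_2h$ and $w_2Dh=\xi$. This forces $w_2=0$, $\sigma_z=0$ and $x=0$, which is excluded.

If $w_2=0$, then $(u_1I+w_1D)V=w_1(u_2h+\xi)$. When $w_1>0$, the matrix must be invertible, and then $\ip Vh>0$. When $w_1=0$, we get $V=0$, $S=-\xi$ and $u_2=0$. Both are contradictions.

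Put $\tau=w_2/u_2$ and $\sigma=w_1+\tau u_1$, so that $W+\tau U=\sigma h$. If $\sigma=0$, then $V=w_2h$ and $S=u_2h$, so $D$ is scalar. Hence $\sigma>0$, and Lemma \ref{lem:basic}(ii) gives $w_1,u_1>0$.

Finally put $\nu=w_1/u_1$ and $\rho=(\tau+\nu)u_2$, so that $V+\nu S=\rho h$. Then $w_2=m_1(\nu)\rho$, which gives $\tau=\tau(\nu)$ and $w_1=\theta(\nu)\sigma$. Both constraints are tight, so $\|W\|^2=\|V\|^2=w_1^2+w_2^2$. Thus $R=0$.
\end{proof}

\begin{lemma}\label{lem:bounds}
Let $\gamma=1$, and let $\mu$ be any probability measure on $[0,\infty)$ with the properties in Assumption \ref{a:design}. Under Assumptions \ref{a:weights}--\ref{a:scale}, a solution of \eqref{eq:se1}--\eqref{eq:se2} has $\nu,\sigma,\rho,\alpha\in[c,C]$, where $c,C$ depend only on $\kappa$.
\end{lemma}

\begin{proof}
\emph{Step 1: bounds that do not use Assumption \ref{a:scale}.} Markov's inequality gives $s_0\le\kappa^{-2}$ and $\mu([s_0+\kappa,2/\kappa^2])\ge\kappa/2$. Hence $\theta\asymp\nu\wedge1$ and $\nu(m_1-m_2)\ge c\theta^2$. By \eqref{eq:tau}, $\tau\ge\tau(0+)\ge\kappa$, and $\tau\le C$ when $\nu\le1$.

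The function $(1+\nu s)^{-1}$ drops by a relative amount of at least $c\theta$ between $s_0$ and $s_0+\kappa$. So on one of the two sets in Assumption \ref{a:design}, it differs from $m_1$ by at least $c\theta m_1$. Thus $m_2-m_1^2\ge c\theta^2m_1^2$, which gives $b\ge c$. Moreover, \eqref{eq:se3} gives $\theta^2\sigma^2\ge\nu(m_1-m_2)\sigma_z^2$. With \eqref{eq:se1},
\begin{equation}\label{eq:b1}
\sigma\ge c(\alpha+\sigma_z),\qquad\alpha\ge\theta\sigma .
\end{equation}
Put $u_1=\ip Uh=\sigma/(\tau+\nu)$ and $u_2=\|U^\perp\|=\rho/(\tau+\nu)$. Since $|U_i|\le1$,
\begin{equation}\label{eq:b2}
u_1^2+u_2^2\le1,\qquad u_2^2\ge\E(u_1|h_1|-1)_+^2 .
\end{equation}
The weights are nonincreasing with mean at least $\kappa$. Hence $\sum_{i\le l}\lambda_i\ge\kappa l$ for all $l$, and $\|v\|_\lambda\ge\kappa\|v\|_1$.

\emph{Step 2: case (b).} By \eqref{eq:b1}, $\sigma\ge c$. Suppose $\nu\ge1$. Then $\theta\ge c$ and $\sigma\le C$. Lemma \ref{lem:basic}(iii) gives $\|U\|\ge\kappa\theta$, and $\tau\|U\|\le\sigma+\alpha$ then gives $\tau\le C$. So $\tau\le C$ for every value of $\nu$, and $\sigma\le\alpha+\tau\le C$. Lemma \ref{lem:basic}(ii) now gives $\theta\ge c$, so $\nu\ge c$ and $\alpha\ge c$.

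Let $\mathcal I=\{i:|x_i|\le1/\kappa\}$. For $i\in\mathcal I$, each of the events $\{U_i\ge0\}$ and $\{U_i\le0\}$ has probability at least $c$, by Lemma \ref{lem:basic}(i). Hence $\operatorname{Var}U_i\ge c\,\E U_i^2$. Let $l=\|x+W\|_0$. Parts (i) and (iii) of the same lemma give
\[
\sum_{i\in\mathcal I}|U_i|\ge\sum_{i\le l}\lambda_i-\sum_{i\le k}\lambda_i\ge\kappa p-(p-l).
\]
Taking expectations and using part (ii), we find
\[
1-\theta\ge c\|U-\E U\|^2\ge c\big(\kappa-(1-\theta)\big)_+^2 .
\]
Hence $1-\theta\ge c$ and $\nu=\tau\theta/(1-\theta)\le C$. Then $u_1\ge c$, and \eqref{eq:b2} gives $\rho\asymp u_2\asymp1$.

\emph{Step 3: (a) implies (b) with a smaller $\kappa$.} The condition on the weights follows from Markov's inequality for the $x_i^2$.

We next show $\alpha\le C$. If $\nu\le1$, then $\sigma=(\tau+\nu)u_1\le C$. Suppose $\nu>1$. Since $\E\Gamma(W,U)=Q_\vt$, equation \eqref{eq:se3} gives $\nu\ip WU=\alpha^2-m_1\rho^2\le\nu\sigma_z^2$. The subgradient inequality then yields $\E\|x+W\|_\lambda\le\|x\|_\lambda+p\sigma_z^2\le Cp$. Split each $h_i$ at the level $|h_i|=L$, and use $\|W-\E W\|\le\sigma$. This gives
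\[
\theta\sigma=\ip{x+W}h\le CL+\sigma\big(\E h_1^21\{|h_1|>L\}\big)^{1/2}.
\]
As $\theta\ge c$, a large constant $L$ gives $\sigma\le C$. In both cases $\alpha\le C$ by \eqref{eq:b1}.

For the lower bound on $\sigma_z+\alpha$, suppose $\sigma_z\le\kappa/2$ and $\alpha\le\kappa/4$. Then
\[
C\|U\|\ge\ip U{x+W}=\tfrac1p\E\|x+W\|_\lambda\ge\kappa(\|x\|_1/p-\alpha)\ge\kappa^2/4 .
\]
So $u_1+u_2\ge c$, and \eqref{eq:b2} gives $u_2\ge c$. Thus $\alpha\ge\tau u_2\ge c$.
\end{proof}

\subsubsection{Completion of the proof}\label{sec:complete}

Rescale $(x,z,\gamma)$ so that $\gamma=1$. Lemmas \ref{lem:exist} and \ref{lem:bounds} give a unique $\vt^*\in[c,C]^3$, with $\alpha^*\asymp1$. We check the hypotheses of Theorem \ref{thm:master} conditionally on $z$.

For the actual noise,
\[
R(\vt^*)=\Big|\frac1p\sum_i\nu^*j_i^*(1-j_i^*)(\zeta_i^2-\sigma_z^2)\Big| .
\]
The sum is a centered quadratic form in $z$, of rank at most $p$ and bounded operator norm. The Hanson--Wright inequality gives $\Pp(R(\vt^*)>s)\le2e^{-cps^2}$ for $s\le1$. It also gives $\Pp(|\zeta|^2>Cp)\le2e^{-cp}$.

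If $\mu$ has three clusters, they supply the blocks in (N). Otherwise $\sigma_z\ge\kappa$. In that case choose a set $\mathcal I$ of $\lceil\kappa p/2\rceil$ indices with $d_i\in[s_0+\kappa,2/\kappa^2]$, and pair them with distinct indices having $d_k\le s_0$. For a fixed $\mathcal I'\subset\mathcal I$ with $|\mathcal I'|\ge|\mathcal I|/2$, Hanson--Wright gives
\[
\Pp\Big(\sum_{i\in\mathcal I'}\zeta_i^2\le|\mathcal I'|\sigma_z^2/4\Big)\le2e^{-cp}.
\]
For small $c'$, at most $e^{cp/2}$ subsets $\mathcal I'$ satisfy $|\mathcal I\setminus\mathcal I'|\le c'p$. So with probability at least $1-2e^{-cp/2}$, more than $c'p$ indices in $\mathcal I$ have $|\zeta_i|\ge\sigma_z/2$. This proves (N) with $K=K(\kappa)$.

Now apply Theorem \ref{thm:master}, with a small constant multiple of $t$, to the $C$-Lipschitz functions $|w|$ and $\varphi(x+w+\tau^*u)$. We have $x+\hat w+\tau^*\hat u=\hat x^{\rm d}$ and $W^*+\tau^*U^*=\sigma^*h$. The Gaussian Poincar\'e inequality gives $0\le\sqrt p\,\alpha^*-\E|W^*|\le\sigma^*$. This proves \eqref{eq:main} for $t\ge Cp^{-1/2}$. For smaller $t$ the statement is trivial after enlarging $C$. \qed

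\subsection{Proofs of Corollary \ref{cor:gauss}, Proposition \ref{prop:lower} and Theorem \ref{thm:noise}}\label{sec:pother}

\begin{proof}[Proof of Corollary \ref{cor:gauss}]
Let $\gamma=1$, and let $\mu$ be the Marchenko--Pastur law with ratio $1/\delta$. Its defining equation says that $\theta(\nu)$ is the root in $(0,1\wedge\delta)$ of
\begin{equation}\label{eq:mp}
\theta=\nu(1-\theta)(1-\theta/\delta).
\end{equation}
Thus $\tau=(1-\theta/\delta)^{-1}$. Differentiating \eqref{eq:mp} gives $m_2=m_1^2\delta/(\delta-\theta^2)$, whence $a=1$ and $b=1/\delta$.

Let $\theta^*=(\sigma^*p)^{-1}\E h^\top\eta(x+\sigma^*h;\sigma^*\chi^*)$. It lies in $(0,1\wedge\delta)$ by Lemma \ref{lem:basic}(ii) and \eqref{eq:gse}. So $\sigma^*$ and $\nu^*=\tau^*\theta^*/(1-\theta^*)$ solve \eqref{eq:se1}--\eqref{eq:se2} for $\mu$. Lemma \ref{lem:bounds} gives $\vt^*\in[c,C]^3$.

Write $A=BO$ in law, with $B$ Gaussian, and use hats for the empirical spectrum of $B^\top B$. The average of a Lipschitz function of the singular values of $B$ is $C/p$-Lipschitz in $\sqrt nB$. By the Marchenko--Pastur theorem and Gaussian concentration, $\hat\mu$ has three separated clusters with probability at least $1-Ce^{-cp}$. This supplies the blocks in (N).

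Gaussian integration by parts in $\operatorname{tr}B^\top B(I+\nu B^\top B)^{-1}$ gives, uniformly for $\nu\asymp1$,
\[
\E\hat\theta=\nu\E\big[(1-\hat\theta)(1-\hat\theta/\delta)\big]+O(1/p).
\]
We have $\operatorname{Var}\hat\theta=O(p^{-2})$. The difference of the two sides of \eqref{eq:mp} has derivative at least one on $[0,1\wedge\delta]$. Hence $\E\hat m_1=m_1+O(1/p)$. For any spectral law, $m_2=m_1+\nu m_1'$ and $m_1''$ is bounded. A finite difference with step $p^{-1/2}$ therefore gives $\E\hat m_2=m_2+O(p^{-1/2})$.

It follows that $\Delta=\sum_{k=1}^2|\hat m_k(\nu^*)-m_k(\nu^*)|$ satisfies $\Pp(\Delta>s)\le Ce^{-cps^2}$. By the argument for \eqref{eq:lip}, replacing $\mu$ by $\hat\mu$ changes $\tau^*$ and $R(\vt^*)$ by $O(\Delta)$, and changes $W^*,U^*$ by $O(\Delta)$ in $\|\cdot\|$. The argument of Section \ref{sec:complete}, applied conditionally on $(B,z)$, completes the proof.
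\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
For $\sigma_z\ge1$, \eqref{eq:b1} gives $\sigma^*\ge c\sigma_z$. Either $\nu^*\ge1$, or $\tau^*\le C$ and Lemma \ref{lem:basic}(ii) applies. In both cases $\theta^*\ge c$, so $\alpha^*(\sigma_z)\ge c\sigma_z$. Also $\alpha^*(1)\le C$ by Lemma \ref{lem:bounds}. Choose $L$ with $\alpha^*(L)\ge\alpha^*(1)+3$.

Divide $[1,L]$ into $\lfloor1/t\rfloor$ equal intervals. One of them, say $[s_1,s_2]$, has $\alpha^*(s_2)-\alpha^*(s_1)\ge3t$, and its length is at most $2Lt$. The two events $\{|p^{-1/2}|\hat x-x|-\alpha^*(s_i)|\le t\}$ are disjoint. They depend only on $(O,\zeta)$, whose laws at the two noise levels have Kullback--Leibler divergence at most $Cpt^2$. The Bretagnolle--Huber inequality gives the claim for $s_1$ or for $s_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:noise}]
Write $M=M_\lambda$ and $\mathcal K=\partial\|x\|_\lambda$. Since $x\ne0$, the set $\mathcal K$ is compact and lies in an open half-space, so $M>0$. The norm is polyhedral. Hence, for small $w$,
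\begin{equation}\label{eq:poly}
\|x+w\|_\lambda=\|x\|_\lambda+\max_{v\in\mathcal K}v^\top w,\qquad\partial\|x+w\|_\lambda\subset\mathcal K .
\end{equation}

\emph{The lower bound.} Consider the solution of the state evolution for any $\gamma,\sigma_z>0$. Take $\xi_i=\sigma_z\sqrt{d_i}$, and put $\bar\nu=\rho^2/\sigma_z^2$. For real $j$ and $d>0$,
\[
\rho^2j^2+\sigma_z^2(1-j)^2/d\ge\rho^2/(1+\bar\nu d).
\]
Use this with $j=1-s(1-j_i)$ in the $i$th coordinate of $\rho h+s(V-\rho h)$. Coordinates with $d_i=0$ contribute exactly $\rho^2$. We obtain, for all real $s$,
\[
\rho^2(1-s\theta)^2+s^2\theta^2\sigma^2=\|\rho h+s(V-\rho h)\|^2\ge\rho^2m_1(\bar\nu).
\]
Taking $s=1$, and then minimizing over $s$, gives
\begin{equation}\label{eq:lb}
\frac{\alpha^2}{\sigma_z^2}\ge\bar\nu m_1(\bar\nu),\qquad
\theta(\bar\nu)\ge\frac{\rho^2}{\rho^2+\sigma^2}=\min_{s\ge0}\|h-sU\|^2 .
\end{equation}

Along any sequence of solutions with $\alpha\to0$, \eqref{eq:poly} shows that $U\in\gamma\mathcal K$ with probability tending to one. Pass to a subsequence on which $\gamma$ times the minimizing $s$ converges in $[0,\infty]$. Fatou's lemma gives $\liminf\theta(\bar\nu)\ge M$. Since $\theta$ increases from $0$ to $\delta_0$, no such sequence exists when $\delta_0<M$. When $\delta_0>M$, we get $\liminf\bar\nu\ge\nu_\lambda$. As $\nu m_1(\nu)$ is increasing, \eqref{eq:lb} yields $\liminf e^*/\sigma_z^2\ge(1-M)\nu_\lambda$.

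\emph{The upper bound.} Let $M<\delta_0$. Then $M<1$, so the infimum defining $M$ is attained at some $\chi>0$. Let $\Pi$ be the projection of $h$ onto $\chi\mathcal K$. The function $s\mapsto\|h-s\Pi\|^2$ is minimized over $s\ge0$ at $s=1$. Hence $\ip{h-\Pi}h=\|h-\Pi\|^2=M$.

For small $\sigma>0$, let $W=\eta(x+\sigma h;\sigma\chi)-x$. By \eqref{eq:poly} and dominated convergence, $W/\sigma\to h-\Pi$ in $\|\cdot\|$ as $\sigma\to0$. Define $\nu,\gamma,\sigma_z$ by
\[
\theta(\nu)=\frac{\ip Wh}\sigma,\qquad\gamma=\frac{\sigma\chi}{\tau(\nu)},\qquad\sigma_z^2=\frac{\sigma^2-b(\nu)\|W\|^2}{a(\nu)} .
\]
Then $\nu\to\nu_\lambda$. From \eqref{eq:spec}, $(1-b\theta)/a=1/\tau$, so $\sigma_z^2/\sigma^2\to1/\tau(\nu_\lambda)>0$. By continuity, every small $\sigma_z$ arises in this way. The state evolution holds by construction, and $\|W\|^2/\sigma_z^2\to M\tau(\nu_\lambda)=(1-M)\nu_\lambda$.
\end{proof}

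\subsection{Basic properties of the proximal operator}\label{sec:basic}

By scaling, it suffices to consider $\gamma=1$ and $\lambda_1\le1$.

\begin{lemma}\label{lem:basic}
For $\sigma,\tau>0$, let $W=\eta(x+\sigma h;\tau)-x$, $U=(\sigma h-W)/\tau$ and $\theta=\ip Wh/\sigma$.
\begin{enumerate}
\item[(i)] $U_i(x_i+\sigma h_i)\ge0$ for all $i$, and $\sum_{i\le k}|U|_{(i)}\le\sum_{i\le k}\lambda_i$ for all $k$.
\item[(ii)] $\theta\sigma^2\ge\|W-\E W\|^2\ge\sigma^2\E(|h_1|-\tau/\sigma)_+^2$, and $(1-\theta)\sigma^2\ge\tau^2\|U-\E U\|^2>0$.
\item[(iii)] The number $l=\|x+W\|_0$ satisfies $\E l\ge\theta p$ and $\|U\|_1\ge\sum_{i\le l}\lambda_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Moreau's decomposition, $U$ is the projection of $(x+\sigma h)/\tau$ onto the unit ball of the dual norm. That ball is defined by the stated inequalities (see \cite{WWM}) and is invariant under sign changes.

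(ii) Both $W$ and $\tau U$ are firmly nonexpansive functions of $\sigma h$. Applying this to two independent copies of $h$ gives the two upper bounds on the variances. The vector $U$ is not constant, because the dual ball has nonempty interior. Since $|U_i|\le1$,
\[
\operatorname{Var}W_i\ge\inf_{s\in\R}\E(|\sigma h_i-s|-\tau)_+^2 .
\]
The infimum is attained at $s=0$, by convexity and symmetry.

(iii) Stein's identity gives $\theta p=\E\sum_i\partial_i\eta_i$. Each term is at most one, and it vanishes almost everywhere on $\{\eta_i=0\}$. This proves the first claim. For $v=x+W$ and small $\epsilon>0$, we have $\|v-\epsilon\operatorname{sign}v\|_\lambda=\|v\|_\lambda-\epsilon\sum_{i\le l}\lambda_i$. The subgradient inequality gives $U^\top\operatorname{sign}v\ge\sum_{i\le l}\lambda_i$.
\end{proof}

\subsection{Reference materials}\label{sec:ref}

\paragraph{Proximal maps.}
The proximal map $P$ of a closed proper convex function is the gradient of a convex function. It is firmly nonexpansive, meaning that $|P(r)-P(r')|^2\le(P(r)-P(r'))^\top(r-r')$, and so is $I-P$. Conversely, suppose $P$ is $C^1$ with symmetric Jacobian between $\iota I$ and $(1-\iota)I$. Then $P=\nabla\Psi$ for a convex $\Psi$. With $\Psi^*$ its Legendre transform, $F=(\Psi^*-|\cdot|^2/2)/\tau$ is regular and $P=\prox_{\tau F}$.

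\paragraph{Concentration inequalities \cite{Ver}.}
If $f$ is $L$-Lipschitz, then $\operatorname{Var}f(h)\le L^2$ and $\Pp(|f(h)-\E f(h)|>s)\le2e^{-cs^2/L^2}$. For independent centered $Z_i$ with sub-exponential norms $L_i$, Bernstein's inequality states
\[
\Pp\Big(\Big|\sum_iZ_i\Big|>s\Big)\le2\exp\Big(-c\min\Big\{\frac{s^2}{\sum_iL_i^2},\frac s{\max_iL_i}\Big\}\Big).
\]
In Lemma \ref{lem:dens} it is applied to the quadratic terms; the linear terms are Gaussian. For independent centered $z_i$ with sub-Gaussian norms at most $L$, the Hanson--Wright inequality states
\[
\Pp\big(|z^\top Gz-\E z^\top Gz|>s\big)\le2\exp\Big(-c\min\Big\{\frac{s^2}{L^4|G|^2},\frac{s}{L^2\|G\|_\op}\Big\}\Big).
\]

\paragraph{Bretagnolle--Huber inequality \cite{Tsy}.}
For probability measures $\Pp_1,\Pp_2$ and any event $E$, we have $\Pp_1(E)+\Pp_2(E^c)\ge\frac12\exp(-\mathrm{KL}(\Pp_1\|\Pp_2))$.

\end{document}
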